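# A COUNTING PROOF OF MAGRI'S ROBUST BOUND ON THE UPDATES OF ERROR-DRIVEN RANKING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Abstract — An *error-driven ranking algorithm* (EDRA) adjusts the ranking values of the constraints whenever they fail on an *elementary ranking condition* (ERC). Suppose that every ERC has a single loser-preferring constraint. The main theorem of Magri (2012b) then bounds the number of updates triggered by any ERC that has triggered at least one, in terms of the initial ranking values and the updates of competing ERCs. A sharper bound holds for the ERC that triggered the latest update. This paper obtains both bounds from one short counting argument: each update by the ERC marks a point in a fixed interval, and the marks are well separated. The same argument covers ERCs with several loser-preferrers, provided one counts the updates that demote a chosen loser-preferrer.

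## 1. Introduction

This Section describes the theorem informally and explains how the proof given here differs from the original one.

1.1. **Error-driven ranking.** In Optimality Theory (Prince and Smolensky 2004), a grammar is a ranking of constraints. An EDRA searches for a ranking by reading one datum at a time. When it errs, it lowers constraints responsible for the error, and it may also raise constraints that favor the correct form. Tesar and Smolensky (1998) analyze learners that only lower constraints. Boersma (1997) lets constraints move in both directions on a numerical scale. Pater (2008) shows that Boersma's learner can fail to converge, and Magri (2012a) restores convergence by limiting the amount of promotion.

1.2. **Robust bounds.** An analysis is *robust* if it holds whatever the order and frequency of the data. Tesar and Smolensky give a robust limit on how far a constraint can fall when the data are consistent. Magri (2012b; henceforth: M) adds a tool suited to learners that promote. His Theorem 2 concerns data with a single loser-preferring constraint each. Roughly, it says that a datum can keep triggering updates only to overcome a bad initial ranking or to repair the damage done by other data.

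The only earlier proof that I know of is in M's Appendix C. It expands two ranking values in terms of update counts, rearranges the resulting inequality, and identifies the coefficients case by case. This yields a sharp bound, valid just after an update by the datum in question. A second derivation reaches arbitrary times by returning to that datum's last update, discarding some terms, and carrying the rest forward. An extension to several loser-preferrers is then outlined, with a counter for each non-empty subset of them.

1.3. **A proof by counting.** M's bound has the form "length divided by spacing, plus one", which is the bound on the number of posts in a fence. I prove it by exhibiting the posts. They are the readings of a counter that never decreases, taken whenever the datum is about to trigger an update. Counting the posts gives the bound at arbitrary times, and the position of the latest post gives the sharp bound. No auxiliary lemma, case analysis or second derivation is needed.

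The theorem and the notions of disruption and contribution are M's. So is the starting observation that an error forces an inequality between two ranking values, each determined by past updates. Charging repairs to earlier damage is also familiar from amortized analysis (Tarjan 1985). What I add is the spacing argument, together with explicit bounds for several loser-preferrers. Section 3 states the results, and Appendix B.1 contains the complete proof of the main theorem.

## 2. Error-driven ranking algorithms

Subsection 2.1 describes the data and Subsection 2.2 the learner. The framework is that of M.

2.1. **ERCs and ranking vectors.** Fix constraints $C_1,\dots,C_n$. The training data form a finite, numbered set of ERCs (Prince 2002). ERC $i$ consists of two disjoint subsets $W_i$ and $L_i$ of $\{1,\dots,n\}$, which index its *winner-preferrers* and its *loser-preferrers*. ERCs with $L_i$ empty cause no errors and are ignored.

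A *ranking vector* $\boldsymbol\theta\in\mathbb R^n$ is *consistent* with ERC $i$ if some $h\in W_i$ satisfies $\theta_h>\theta_k$ for all $k\in L_i$. A loser-preferrer $C_k$ is *undominated* if $\theta_k\ge\theta_h$ for all $h\in W_i$. Consistency thus fails exactly when there is an undominated loser-preferrer.

2.2. **The re-ranking rule.** The learner starts from a vector $\boldsymbol\theta^0$ and receives ERCs in any order, with repetitions allowed. Each ERC $i$ has a *promotion amount* $p_i\ge0$. If the current vector is inconsistent with the current ERC $i$, that ERC *triggers* the update (1).

(1) a. Subtract 1 from the ranking value of every undominated loser-preferrer;

  b. at the same time, add $p_i$ to the ranking value of every winner-preferrer.

Nothing changes between updates, so I measure time by the number of updates. Let $\boldsymbol\theta^t$ be the vector after $t$ updates, and let $\alpha_i^t$ be the number of those updates triggered by ERC $i$.

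## 3. Tools for the robust analysis

Subsection 3.1 recalls Tesar and Smolensky's tool as background. Subsection 3.2, which is independent of it, presents the main theorem. Subsection 3.3 treats several loser-preferrers.

3.1. **Tesar and Smolensky's bound.** Suppose that some ranking vector is consistent with all the training ERCs. Only the order of its entries matters, so there is also such a vector with non-positive integer entries. Let $\overline{\boldsymbol\theta}$ be the component-wise maximum of all the vectors of the latter kind.

THEOREM 1 (Tesar and Smolensky, in M's formulation). *If the training set is consistent and $\boldsymbol\theta^0=\mathbf 0$, then $\boldsymbol\theta^t\ge\overline{\boldsymbol\theta}$ component-wise at every time $t$.* ■

Appendix A records the short induction, for which I claim no novelty.

3.2. **Magri's bound.** In this Subsection every ERC has exactly one loser-preferrer, which it therefore demotes at each of its updates.

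3.2.1. *The target and the other ERCs.* Fix a *target* ERC $j$, its loser-preferrer $C_\ell$, and any one of its winner-preferrers $C_h$. Define the target's *strength* $s$ and the *initial deficit* $\Delta$ by (2).

(2) $\quad s=1+p_j,\qquad \Delta=\theta^0_\ell-\theta^0_h$

The target is satisfied whenever $C_h$ is above $C_\ell$. Lowering $C_h$ or raising $C_\ell$ works against this configuration, and the opposite moves work for it. An update by ERC $i$ makes moves of these two kinds in the amounts (3), where $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

(3) $\quad\delta_i=[h\in L_i]+p_i\,[\ell\in W_i],\qquad \gamma_i=[\ell\in L_i]+p_i\,[h\in W_i]$

These are M's *amounts of disruption* and *of contribution*, his (30) and (66), extended by zero to the remaining ERCs. For the target itself, $\delta_j=0$ and $\gamma_j=s$.

3.2.2. *An example.* Keep a running total $P$ of the contributions and a running total $D$ of the disruptions. Take three ERCs with $W_i=\{i\}$, $L_i=\{i+1\}$ and $p_i=1$, as in M's (27), and start from zero. Let ERC 2 be the target, so that $h=2$, $\ell=3$, $s=2$ and $\Delta=0$. One run is shown in (4).

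(4)

| time | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| triggering ERC | | 2 | 1 | 3 | 2 | 1 | 3 | 2 |
| $\theta_\ell-\theta_h$ | 0 | −2 | −1 | 0 | −2 | −1 | 0 | −2 |
| $D$ | 0 | 0 | 1 | 2 | 2 | 3 | 4 | 4 |
| $P$ | **0** | 2 | 2 | **2** | 4 | 4 | **4** | 6 |

The bold entries are the readings of $P$ just before the target's updates. They are $s=2$ apart, and they lie between 0 and the final value $\Delta+D=4$. That interval has room for only $1+4/2=3$ such readings.

3.2.3. *The general statement.* Part (a) below is M's Theorem 2, his inequality (29). Part (b) is the sharper version in his Appendix C.1, inequality (67).

THEOREM 2 (Magri). *Suppose that every training ERC has exactly one loser-preferrer. Take any run of the rule (1) from any initial vector, any time $t$, and any ERC $j$ with $h\in W_j$ and $\ell\in L_j$.*

*(a) If $\alpha_j^t\ge1$, then (5) holds.*

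(5) $\quad\displaystyle \alpha_j^t\;\le\;1+\frac1s\Big(\Delta+\sum_i\delta_i\alpha_i^t\Big)$

*(b) If ERC $j$ triggers the $t$th update, then (6) holds.*

(6) $\quad\displaystyle \alpha_j^t\;\le\;1+\frac1s\Big(\Delta+\sum_i\delta_i\alpha_i^t-\sum_{i\ne j}\gamma_i\alpha_i^t\Big)$ ■

The proof is in Appendix B.1. The training set need not be consistent, the run need not converge, and $\Delta$ may have either sign. The run (4) attains both bounds at $t=7$.

3.3. **Several loser-preferrers.**

3.3.1. *What must be counted.* When the target has several loser-preferrers, (5) can fail. Take a single ERC with $W_1=\{1\}$, $L_1=\{2,3\}$ and $p_1=1$. The run $(0,0,2)\to(1,-1,1)\to(2,-1,0)$ has two updates, whereas (5) with $h=1$ and $\ell=2$ would allow one. However, only one of the two updates demotes $C_\ell$, and this is the quantity that the argument controls.

3.3.2. *The extended statement.* Let $\beta_{i,k}^t$ be the number of times ERC $i$ has demoted $C_k$ up to time $t$. Choose $h\in W_j$ and $\ell\in L_j$, and keep the definitions (2) and (3). The totals of the moves actually made are now those in (7).

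(7) $\quad\displaystyle D^t=\sum_i\big(\beta_{i,h}^t+p_i[\ell\in W_i]\,\alpha_i^t\big),\qquad P^t=\sum_i\big(\beta_{i,\ell}^t+p_i[h\in W_i]\,\alpha_i^t\big)$

THEOREM 2 (EXTENDED). *Let the ERCs have any number of loser-preferrers. Take any run of the rule (1) from any initial vector, any time $t$, and any ERC $j$ with $h\in W_j$ and $\ell\in L_j$.*

*(a) If $\beta_{j,\ell}^t\ge1$, then (8) holds.*

(8) $\quad\displaystyle \beta_{j,\ell}^t\;\le\;1+\frac{\Delta+D^t}{s}\;\le\;1+\frac1s\Big(\Delta+\sum_i\delta_i\alpha_i^t\Big)$

*(b) If ERC $j$ demotes $C_\ell$ at the $t$th update, then $P^t\le s+\Delta+D^t$.* ■

The proof is in Appendix B.2. Every update demotes some constraint, so $\alpha_j^t\le\sum_{\ell\in L_j}\beta_{j,\ell}^t$, and (8) bounds each non-zero term of this sum. In particular, Theorem 2(a) remains true when only the target is assumed to have a single loser-preferrer.

M's Appendix C.3 proposes counting, for each non-empty $S\subseteq L_i$, the number $\alpha_{i,S}^t$ of updates in which ERC $i$ demotes exactly the set $S$. Bounds in those terms follow by substituting $\beta_{i,k}^t=\sum_{S\ni k}\alpha_{i,S}^t$ and $\alpha_i^t=\sum_S\alpha_{i,S}^t$.

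## 4. An application to the acquisition of phonotactics

This Section illustrates the use of the bound on one of M's three case studies. A phonotactic learner should keep unneeded faithfulness constraints low, since it may otherwise accept illicit forms (Prince and Tesar 2004; see also Magri 2014). Prince and Tesar's test case (9) has faithfulness constraints $F_1,F_2$ and markedness constraints $M_1,M_2$.

(9) a. ERC 1 has winner-preferrer $F_1$ and loser-preferrer $M_1$;

  b. ERC 2 has winner-preferrers $F_2,M_1$ and loser-preferrer $M_2$.

Here $F_2$ is unneeded, because $M_1$ can satisfy ERC 2. The following is M's Claim 2, with an explicit threshold on the initial values.

CLAIM. *Train the learner on (9), with $F_1,F_2$ starting at 0 and $M_1,M_2$ starting at $K$. Assume that $\varepsilon=p_1-p_2/(1+p_2)$ is positive and that $K>(1+p_1)(2+p_2)/\varepsilon$. Then $M_1$ and $M_2$ stay strictly above $F_2$ throughout every run. Any vector reached that is consistent with both ERCs orders the constraints as $F_1\gg M_1\gg M_2\gg F_2$.* ■

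The proof, in Appendix C, applies Theorem 2(a) once to each ERC.

## 5. Conclusions

Ranking values move up and down during learning, but the totals of the moves for and against a given configuration only grow. The target ERC can demote its loser-preferrer only while the first total is at most the initial deficit plus the second total. Each time it does so, it advances the first total by a fixed amount. Magri's two bounds and their extension to several loser-preferrers all follow from these two facts.

## Appendix A. Proof of Theorem 1

*Proof.* It suffices to show that $\boldsymbol\theta^t\ge\mathbf v$ for each vector $\mathbf v$ that has non-positive integer entries and is consistent with the training set. This holds at time 0, and promotions preserve it. Suppose that it holds at time $t$ and that ERC $i$ then demotes $C_k$. Choose $h\in W_i$ with $v_h>v_k$. Since $C_k$ is undominated, $\theta_k^t\ge\theta_h^t\ge v_h\ge v_k+1$. Hence $\theta_k^{t+1}\ge v_k$. □

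## Appendix B. Proof of Theorem 2

B.1. **One loser-preferrer per ERC.** The proof uses only the rule (1) and the notation (2) and (3).

*Proof.* Let $P^u$ be the total amount by which the first $u$ updates have raised $C_h$ and lowered $C_\ell$. Let $D^u$ be the total amount by which they have lowered $C_h$ and raised $C_\ell$. Both totals start at zero and never decrease, and $\theta_\ell^u-\theta_h^u=\Delta+D^u-P^u$.

Call a time $u<t$ *marked* if at the next update ERC $j$ demotes $C_\ell$. That update requires $\theta_\ell^u\ge\theta_h^u$, and it adds $1+p_j=s$ to $P$. So every marked time satisfies (10).

(10) $\quad 0\le P^u\le\Delta+D^u\le\Delta+D^t\qquad\text{and}\qquad P^{u+1}=P^u+s$

The readings $P^u$ at the marked times therefore lie in $[0,\Delta+D^t]$ and are at least $s$ apart. If there are $N\ge1$ marked times, this gives (11a). If $t-1$ is marked, (10) with $u=t-1$ gives (11b).

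(11) a. $\ (N-1)\,s\le\Delta+D^t$    b. $\ P^t-s\le\Delta+D^t$

With one loser-preferrer per ERC, we have $N=\alpha_j^t$, and each update by ERC $i$ adds $\delta_i$ to $D$ and $\gamma_i$ to $P$. Thus $D^t=\sum_i\delta_i\alpha_i^t$ and $P^t=s\alpha_j^t+\sum_{i\ne j}\gamma_i\alpha_i^t$. After division by $s$, (11a) is (5) and (11b) is (6). □

B.2. **Any number of loser-preferrers.**

*Proof.* The derivation of (11) made no assumption on the number of loser-preferrers. In general $N=\beta_{j,\ell}^t$, and the two totals are given by (7). So (11a) is the first inequality in (8), and (11b) is part (b). The second inequality in (8) holds because $\beta_{i,h}^t\le[h\in L_i]\,\alpha_i^t$. □

## Appendix C. Proof of the Claim

*Proof.* Fix a time and omit it from the notation. Put $x=\alpha_1+1+p_2$. Apply Theorem 2(a) to ERC 1 with winner-preferrer $F_1$, and to ERC 2 with winner-preferrer $M_1$. This gives (12). Each inequality also holds trivially when the count on its left is zero.

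(12) $\quad(1+p_1)\alpha_1\le 1+p_1+K+p_2\alpha_2,\qquad(1+p_2)\alpha_2\le x$

Substitute the second inequality into the first, write $\alpha_1=x-1-p_2$, and use the assumption on $K$ to obtain (13).

(13) $\quad(1+\varepsilon)\,x\le K+(1+p_1)(2+p_2)<(1+\varepsilon)K$

Hence $x<K$. By the rule (1), $\theta_{M_1}-\theta_{F_2}=K-\alpha_1$ and $\theta_{M_2}-\theta_{F_2}=K-(1+p_2)\alpha_2$. Both differences are at least $K-x>0$.

Finally, consistency with ERC 1 puts $F_1$ above $M_1$. Since $F_2$ is below $M_2$, consistency with ERC 2 puts $M_1$ above $M_2$. □
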